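\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SPCA}{\textsf{SparsePCA}}
\newcommand{\SSE}{\textsf{SSE}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs for the Worst-Case Approximability of Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

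\begin{document}
\maketitle

\begin{abstract}
Chan, Papailiopoulos and Rubinstein proved four theorems on how well Sparse PCA can be approximated in the worst case.
How much machinery do these theorems need?
We give a short, elementary proof of each:
\begin{enumerate}
\item the $n^{-1/3}$-approximation follows from one inequality about a truncated power step;
\item \NP-hardness of $(1-\eps)$-approximation follows directly from Independent Set;
\item \SSE-hardness of every constant factor follows by squaring the adjacency matrix; and
\item an explicit projection matrix gives the standard semidefinite program a gap of $\Omega(n^{1/8})$, in place of the original $\exp\exp(\Omega(\sqrt{\log\log n}))$.
\end{enumerate}
The same arguments determine the worst-case gap of this program to be $n^{1/3}$, up to a factor $O(\log^{2/3}n)$.
\end{abstract}

\section{Introduction}

Principal component analysis summarizes a data set by the directions in which it varies most.
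Such a direction is easier to interpret when it involves few features, and sparse PCA makes this a requirement.
The input is a positive semidefinite (PSD) matrix $A\in\R^{n\times n}$ and an integer $1\le k\le n$, and the goal is to attain
\begin{equation}
\OPT(A,k)=\max_{\norm{x}_2=1,\ \norm{x}_0\le k} x^\T Ax, \tag{\SPCA}
\end{equation}
where $\norm{x}_0$ is the size of the support of $x$.
The standard semidefinite relaxation \cite{dGJL07} is
\begin{equation}\label{eq:sdp}
\max\ \tr(AX)\qquad\text{such that}\qquad \tr(X)=1,\quad \sum_{i,j}|X_{ij}|\le k,\quad X\succeq0 .
\end{equation}

The main result of Chan, Papailiopoulos and Rubinstein \cite{CPR} has four parts: an algorithm, two hardness theorems, and a gap for \eqref{eq:sdp}.
We reprove all four at full strength.
\begin{enumerate}
\item \SPCA{} has a deterministic polynomial-time $n^{-1/3}$-approximation (Theorem~\ref{thm:alg}).
\item For some constant $\eps>0$, a $(1-\eps)$-approximation is \NP-hard (Theorem~\ref{thm:np}).
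\item Under the Small-Set Expansion (\SSE) Hypothesis, every constant-factor approximation is \NP-hard (Theorem~\ref{thm:sse}).
\item There are explicit instances on which \eqref{eq:sdp} has value $1$, while every rank-$1$ solution has value $O(n^{-1/8})$ (Theorem~\ref{thm:gap}).
This gap is polynomial, so it exceeds the gap $\exp\exp(\Omega(\sqrt{\log\log n}))$ of \cite{CPR}.
\end{enumerate}
The four proofs use only one outside result, the hardness of MAX-3SAT-$5$.
It is needed for item~2 alone, where it is also the starting point of \cite{CPR}.

\subsection{Discussion of techniques and comparison with the original proofs}

The main simplifications are in items 3 and 4, where we use different constructions.
For items 1 and 2 we keep the central ideas of \cite{CPR} and remove steps.

\paragraph{$n^{-1/3}$-approximation algorithm}
The original algorithm tries coordinate vectors, truncated columns and a truncated top eigenvector, and it has separate analyses for the columns and the eigenvector.
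Both kinds of truncation are single steps of the truncated power method \cite{YZ13}, so one inequality covers them.
That inequality also shows that the coordinate vectors are not needed as candidates.

\paragraph{\NP-hardness}
We borrow from \cite{CPR} the idea of adding multiples of the identity and of the all-ones matrix.
The first makes the input PSD, and the second pushes solutions toward indicator vectors.
We apply this to a negated adjacency matrix.
The passage through regular 2SAT, the consistency penalty and its exchange argument are then unnecessary.

\paragraph{\SSE-hardness}
The reduction in \cite{CPR} outputs a high power of the lazy random walk.
Its analysis imports a reduction that widens the range of set sizes \cite{RST12}, bounds on the expansion of graph powers \cite{RS14}, and a local Cheeger inequality \cite{NW14}.
Squaring the adjacency matrix appears in \cite{CPR} as the motivation for this construction.
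We show that the square itself works, with none of these tools.
The apparent obstacle is that the middle vertex of a two-step walk ranges over the whole graph, whereas the hypothesis concerns only small sets.
But any set can be cut into small blocks, and the hypothesis can be applied to one block at a time.

\paragraph{SDP gap}
The instance in \cite{CPR} is a continuous-time random walk on the short code graph.
Its analysis needs hypercontractivity on the Reed--Muller code \cite{BGHMRS12} and the optimal testing theorem for that code \cite{BKSSZ10}.
The testing theorem serves to show that the large eigenvalues of the graph belong to a subspace far from all sparse vectors.
An input to \SPCA{} need not come from a graph, however, so we simply take the projection onto such a subspace.
What remains is a fourth-moment calculation.

\subsection{Related work}

\paragraph{Hardness and expansion}
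Magdon-Ismail \cite{Mag17} reduces Clique to exact sparse PCA, and \cite{NW14,Weed18} prove hardness for the related problem of certifying restricted isometry.
The closest precedent for Lemma~\ref{lem:square} is Steurer's two-step local Cheeger inequality \cite{Ste10}.
The version given by Hopkins and Li \cite[Lemma~2.3]{HL19} implies our lemma with $O(\eta^{1/4})$ in place of $8\eta$.
It is obtained by applying another local Cheeger inequality to $x+Gx$.
Jeronimo and Wu \cite{JW23} also pass from edge counts between pairs of sets to sparse vectors, by adapting a lemma of Bilu and Linial \cite{BL06}.
Our use of level sets and Cauchy--Schwarz is the familiar one from proofs of Cheeger's inequality.
Applying it to two different vectors, only one of them sparse, lets us bound $\norm{Gx}_2$ directly.

\paragraph{The SDP and subspaces without sparse vectors}
Using a rescaled input matrix as the SDP solution goes back to Krauthgamer, Nadler and Vilenchik \cite{KNV15}, who study Gaussian sample covariance matrices.
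They state a constant-factor separation from rank-$1$ solutions.
Their Theorem~1.4, combined with standard singular value bounds, also yields polynomial gaps, so the Gaussian lower bound in Section~\ref{sec:tight} is essentially implicit in their work.
Our explicit subspace is the classical one from dual BCH codes and $4$-wise independence \cite{ABI86}, and its fourth-moment bound is Rudin's argument \cite{Rud60}.
Fourth moments are used to exclude sparse vectors in \cite{BBHKSZ12,BGHMRS12,CPR}.
On the algorithmic side, Del Pia and Zhou \cite{DZ25} round \eqref{eq:sdp} to within a factor $k$, and do better under assumptions on the SDP solution.

\subsection{Organization}
Sections~\ref{sec:alg}--\ref{sec:gap} prove the four results in order, and the four proofs are independent of each other.
Section~\ref{sec:tight} is a supplement that gives the order of the worst-case SDP gap.

\section{$n^{-1/3}$-approximation algorithm}\label{sec:alg}

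\begin{theorem}\label{thm:alg}
A deterministic polynomial-time algorithm finds a $k$-sparse unit vector of value at least $n^{-1/3}\,\OPT(A,k)$.
\end{theorem}

We may assume $A\ne0$.
Let $\lambda>0$ be the top eigenvalue of $A$ and let $v$ be a unit eigenvector for it.
As in \cite{CPR}, we treat the computation of $v$ as exact.

\paragraph{Algorithm}
For each $z\in\{e_1,\dots,e_n,v\}$ with $Az\neq0$, keep the $k$ entries of $Az$ of largest absolute value, set the others to zero, and normalize.
Output the best of these vectors, and call its value $V$.

\begin{lemma}\label{lem:step}
For every $z\in\{e_1,\dots,e_n,v\}$ and every set $S$ of at most $k$ coordinates,
\[ \sum_{j\in S}(Az)_j^2\le V\cdot z^\T Az . \]
\end{lemma}

\begin{proof}
This is trivial if $Az=0$.
Otherwise let $x$ be the vector obtained from $z$.
Then $(x^\T Az)^2$ is the sum of the $k$ largest squared entries of $Az$.
By Cauchy--Schwarz for the PSD form $A$, it is at most $(x^\T Ax)(z^\T Az)\le V\cdot z^\T Az$.
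\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Taking $z=e_i$ and $S=\{i\}$ gives $A_{ii}\le V$.
Hence the lemma with $z=e_i$ yields
\begin{equation}\label{eq:row}
\sum_{j\in S}A_{ij}^2\le V^2\qquad\text{for all $i$ and all $|S|\le k$.}
\end{equation}
Taking $z=v$, with $S$ its $k$ largest coordinates in absolute value, gives $\lambda^2k/n\le V\lambda$, that is,
\begin{equation}\label{eq:eig}
\lambda\le nV/k .
\end{equation}
Now let $S$ be the support of an optimal vector.
Then $\OPT^2\le\sum_{i,j\in S}A_{ij}^2\le kV^2$ by \eqref{eq:row}, and $\OPT\le\lambda\le nV/k$ by \eqref{eq:eig}.
The product of the two bounds is $\OPT^3\le nV^3$.
\end{proof}

\section{\NP-hardness}\label{sec:np}

\begin{theorem}\label{thm:np}
For some constant $\eps>0$, approximating \SPCA{} within a factor $1-\eps$ is \NP-hard.
\end{theorem}

We start from a standard form of the PCP theorem.

\begin{fact}\label{fact:is}
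There is a rational $\gamma>0$ for which the following is \NP-hard.
Given a graph of maximum degree at most $6$ on $3k$ vertices, decide whether it has an independent set of size $k$ (Yes), or all its independent sets have size at most $(1-\gamma)k$ (No).
\end{fact}

This restates the gap version of MAX-3SAT-$5$ \cite{Fei98}: for 3CNF formulas with five occurrences of each variable, it is \NP-hard to tell satisfiable formulas from those in which at most a $1-\gamma$ fraction of the clauses can be satisfied.
The translation is Karp's \cite{Karp72}.
Take one vertex per occurrence of a literal, and join two occurrences if they share a clause or contradict each other.
Degrees are at most $2+4$, and the independence number is the largest number of simultaneously satisfiable clauses.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $H$ be the adjacency matrix of the graph, so its operator norm is at most $6$.
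With $\alpha=72/\gamma$, output the sparsity $k$ and the PSD matrix
\[ A=6I-H+\frac{\alpha}{k}\one\one^\T . \]

\textbf{Yes case:}
If $S$ is an independent set of size $k$, then $\one_S/\sqrt k$ has value $6+\alpha$.

\textbf{No case:}
Let $x$ be a unit vector supported inside a set $S$ of size exactly $k$, and let $z=\one_S/\sqrt k$.
Negating $x$ if necessary, assume $\inner{x,z}\ge0$, and put $r=\norm{x-z}_2$.
Deleting one endpoint of each edge in $S$ leaves an independent set, so $S$ spans at least $\gamma k$ edges and $z^\T Hz\ge2\gamma$.
Therefore
\[
x^\T Hx=z^\T Hz+(x-z)^\T H(x+z)\ge2\gamma-12r,
\qquad
\frac{\inner{x,\one}^2}{k}=\inner{x,z}^2\le\inner{x,z}=1-\frac{r^2}{2}.
\]
Since $12r-\alpha r^2/2\le72/\alpha=\gamma$ for all $r$, we get
\[ x^\T Ax\le6+\alpha-2\gamma+12r-\alpha r^2/2\le6+\alpha-\gamma . \]
The theorem follows for any $\eps<\gamma/(6+\alpha)$.
\end{proof}

\section{Small-Set Expansion hardness}\label{sec:sse}

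We identify a regular weighted graph on $[n]$ with its normalized adjacency matrix $G$, which is symmetric and nonnegative with all row sums equal to $1$.
For $S,T\subseteq[n]$, not necessarily disjoint, write $w(S,T)=\sum_{i\in S,\,j\in T}G_{ij}$.
The expansion of a nonempty set $S$ is
\[ \Phi_G(S)=\frac{w(S,[n]\setminus S)}{|S|}=1-\frac{w(S,S)}{|S|}. \]
We use the hypothesis of Raghavendra and Steurer \cite{RS10} in the same formulation as \cite{CPR}.

\begin{problem}[$\SSE(\eta,\delta)$]
The input is a regular graph $G$ on $n$ vertices, with $k=\delta n$ an integer. Decide which of the following holds.
\begin{enumerate}
\item Yes: $\Phi_G(S)\le\eta$ for some set $S$ of size $k$.
\item No: $\Phi_G(S)\ge1-\eta$ for all nonempty sets $S$ of size at most $2k$.
\end{enumerate}
\end{problem}

\begin{conjecture}[\SSE{} Hypothesis]\label{conj:sse}
Every $\eta>0$ admits a $\delta>0$ for which $\SSE(\eta,\delta)$ is \NP-hard.
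\end{conjecture}

The reduction outputs the PSD matrix $G^2$ with sparsity $k$.
The value of a vector $x$ is then $\norm{Gx}_2^2$.

\begin{lemma}\label{lem:square}
If $w(S,S)\le\eta|S|$ whenever $|S|\le2k$, then $\norm{Gx}_2^2\le8\eta$ for every $k$-sparse unit vector $x$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:blocks}
w(S,T)\le2\eta\,(|S|+|T|)\qquad\text{for $|S|\le k$ and $T$ of any size.}
\end{equation}
Assume $S\ne\emptyset$, and cut $T$ into at most $1+|T|/|S|$ blocks of size at most $|S|$.
Each block $B$ satisfies $w(S,B)\le w(S\cup B,S\cup B)\le2\eta|S|$.
Summing over the blocks gives \eqref{eq:blocks}.

Now let $y$ be any unit vector.
For $t>0$ put $S_t=\{i:x_i^2>t\}$ and $T_t=\{j:y_j^2>t\}$.
Since $|S_t|\le k$, inequality \eqref{eq:blocks} gives
\[
\sum_{i,j}G_{ij}\min(x_i^2,y_j^2)=\int_0^\infty w(S_t,T_t)\,dt\le2\eta\int_0^\infty(|S_t|+|T_t|)\,dt=4\eta .
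\]
Also $\sum_{i,j}G_{ij}\max(x_i^2,y_j^2)\le\sum_{i,j}G_{ij}(x_i^2+y_j^2)=2$.
As $|x_iy_j|$ is the geometric mean of this minimum and this maximum, Cauchy--Schwarz yields $(y^\T Gx)^2\le4\eta\cdot2$.
Maximizing over $y$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sse}
Yes instances of $\SSE(\eta,\delta)$, for $0<\eta<1$, satisfy $\OPT(G^2,k)\ge(1-\eta)^2$, and No instances satisfy $\OPT(G^2,k)\le8\eta$.
Hence, under Conjecture~\ref{conj:sse}, approximating \SPCA{} within any constant factor is \NP-hard.
\end{theorem}

\begin{proof}
\textbf{Yes case:}
Let $S$ be the promised set and $x=\one_S/\sqrt k$.
Then $\norm{Gx}_2\ge x^\T Gx=1-\Phi_G(S)\ge1-\eta$.

\textbf{No case:}
This is Lemma~\ref{lem:square}.

Finally, the ratio $8\eta/(1-\eta)^2$ tends to $0$ with $\eta$.
\end{proof}

The intermediate theorem of \cite{CPR}, that \SSE{} reduces to its special case with a PSD adjacency matrix, follows too.
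A $2k$-sparse unit vector $x$ is a sum of two $k$-sparse vectors with disjoint supports, so $\norm{Gx}_2^2\le16\eta$ in the No case.
Applying the two cases to indicator vectors shows that $G\mapsto G^2$ reduces $\SSE(\eta,\delta)$ to $\SSE(16\eta,\delta)$ on PSD graphs.

\section{SDP gap}\label{sec:gap}

Our instance is an orthogonal projection.
For such inputs, a good SDP solution exists as soon as the rank is large enough.

\begin{proposition}\label{prop:complete}
Let $A$ be the orthogonal projection onto a $d$-dimensional subspace of $\R^n$.
If $k\ge n/\sqrt d$, then \eqref{eq:sdp} has value $1$.
\end{proposition}

\begin{proof}
Take $X=A/d\succeq0$.
Since $\tr(A)=\tr(A^2)=d$, we have $\tr(X)=\tr(AX)=1$.
By Cauchy--Schwarz, $\sum_{i,j}|X_{ij}|\le n\sqrt{\tr(X^2)}=n/\sqrt d\le k$.
No solution does better, because $A\preceq I$.
\end{proof}

\subsection{Construction}

For an integer $m\ge1$, set $d=4^m$, $n=d^2$ and $k=n/\sqrt d=n^{3/4}$.
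Let $\F$ be the field with $d$ elements, and let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character.
Index the coordinates of $\R^n$ by pairs $(a,b)\in\F^2$, and define
\[ h_t(a,b)=\frac{\chi(at+bt^3)}{\sqrt n}\qquad(t\in\F). \]
The sum $\sum_{a,b}\chi(as+bs')$ equals $n$ if $s=s'=0$ and vanishes otherwise.
In particular, the $d$ vectors $h_t$ are orthonormal.
Let $U$ be their span and let $A=\sum_th_th_t^\T$ be the projection onto $U$.

\begin{proposition}\label{prop:fourth}
Every unit vector $u\in U$ satisfies $\sum_iu_i^4\le3/n$.
\end{proposition}

\begin{proof}
Write $u=\sum_tc_th_t$ with $\sum_tc_t^2=1$.
Expanding the fourth power gives
\[ \sum_iu_i^4=\frac1n\sum c_{t_1}c_{t_2}c_{t_3}c_{t_4}, \]
where the sum is over the quadruples with $t_1+t_2+t_3+t_4=0$ and $t_1^3+t_2^3+t_3^3+t_4^3=0$.
In characteristic $2$, substituting $t_4=t_1+t_2+t_3$ turns the second equation into
\[ (t_1+t_2)(t_1+t_3)(t_2+t_3)=0 . \]
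So each quadruple consists of two equal pairs, and its term is nonnegative.
There are three pairings, and each contributes $(\sum_tc_t^2)^2=1$.
\end{proof}

\begin{theorem}\label{thm:gap}
For this $A$ and $k$, the program \eqref{eq:sdp} has value $1$, while each of its rank-$1$ solutions has value at most $\sqrt3\,n^{-1/8}$.
In particular, $\OPT(A,k)\le\sqrt3\,n^{-1/8}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:complete} gives the SDP value.
The rank-$1$ solutions are the matrices $xx^\T$ with $\norm x_2=1$ and $\norm x_1\le\sqrt k$, and every $k$-sparse unit vector meets these conditions.
Choose a unit vector $u\in U$ of which $Ax$ is a multiple.
Two applications of Cauchy--Schwarz and Proposition~\ref{prop:fourth} give
\[
x^\T Ax=\inner{x,u}^2\le\norm x_1\sum_i|x_i|u_i^2\le\norm x_1\norm x_2\Big(\sum_iu_i^4\Big)^{1/2}\le\sqrt{3k/n}=\sqrt3\,n^{-1/8}.\qedhere
\]
\end{proof}

Padding with zero rows and columns extends the gap $\Omega(n^{1/8})$ from powers of $16$ to all $n$.

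\subsection{The order of the worst-case gap}\label{sec:tight}

A random subspace gives a larger gap, which nearly matches the algorithm of Section~\ref{sec:alg}.
For this supplement only, we quote the standard bound on Gaussian singular values.

\begin{fact}[{\cite[Corollary~5.35]{Ver12}}]\label{fact:gauss}
Let $\Gamma$ be an $N\times d$ matrix of independent standard Gaussians, and let $t\ge0$.
With probability at least $1-2e^{-t^2/2}$, all unit vectors $c\in\R^d$ satisfy
$\sqrt N-\sqrt d-t\le\norm{\Gamma c}_2\le\sqrt N+\sqrt d+t$.
\end{fact}

\begin{theorem}
The worst-case ratio of the value of \eqref{eq:sdp} to $\OPT(A,k)$, over all $k$ and all nonzero PSD matrices $A\in\R^{n\times n}$, is at least $\Omega(n^{1/3}/\log^{2/3}n)$ and at most $(4n)^{1/3}$.
\end{theorem}

\begin{proof}
\textbf{Lower bound:}
For large $n$, set $d=\lceil(n\ln n)^{2/3}\rceil$, $k=\lceil n/\sqrt d\rceil$ and $t=2\sqrt{k\ln n}$.
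Then $k$ and $t^2$ are $O(d)$, and $d=o(n)$.
Apply Fact~\ref{fact:gauss} to an $n\times d$ Gaussian matrix $\Gamma$ and to each of its $k\times d$ submatrices.
The total failure probability is at most $2(1+n^k)n^{-2k}<1$.
So for some $\Gamma$, the column span $U$ has dimension $d$, and all unit vectors $u\in U$ and sets $S$ of size $k$ satisfy
\[ \sum_{i\in S}u_i^2\le\bigg(\frac{\sqrt k+\sqrt d+t}{\sqrt n-\sqrt d-t}\bigg)^2=O(d/n). \]
Let $A$ project onto $U$.
A $k$-sparse unit vector $x$ has value $\inner{x,u}^2$ for some unit $u\in U$, so $\OPT(A,k)=O(d/n)=O(n^{-1/3}\log^{2/3}n)$.
The SDP value is $1$ by Proposition~\ref{prop:complete}.

\textbf{Upper bound:}
Let $V\le\OPT(A,k)$ be the value found in Section~\ref{sec:alg}.
As in covariance thresholding \cite{BL08}, let $B$ keep the entries of $A$ of absolute value greater than $V/\sqrt k$ and be zero elsewhere.
By \eqref{eq:row}, each row of $B$ has fewer than $k$ nonzero entries, and hence $\ell_1$-norm at most $\sqrt k\,V$.
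Since $B$ is symmetric, its operator norm is at most $\sqrt k\,V$.
Thus every feasible $X$ satisfies
\[ \tr(AX)\le\tr(BX)+\frac V{\sqrt k}\sum_{i,j}|X_{ij}|\le2\sqrt k\,V . \]
Also $\tr(AX)\le\lambda\le nV/k$ by \eqref{eq:eig}.
Together these give $(\tr(AX))^3\le4nV^3$.
\end{proof}

\end{document}
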